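\documentclass[11pt]{article}
\usepackage[margin=0.88in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Interp}{\vspace{3pt}\noindent\textit{Interpretation.}\ }

\title{\bf What the Third Axis Buys\\[4pt]
\large An Exact Exchange Rate Between Exploration and Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator trained on positive examples can go wrong in two ways. It can emit invalid outputs, and it can leave valid outputs beyond the reach of $K$ draws. Explorative Modeling presents $K$ as a scaling axis beside parameters and data, and Bennett argues that the quantity behind this axis is freedom. Neither account derives how much data a larger $K$ is worth. I determine that exchange rate. Suppose validity is decided by one of $M$ rules, each allowing at most $a$ outputs per context, and the $n$ training outputs are valid but have arbitrary frequencies. In an explicit asymptotic range, the minimax product of the invalid rate and the best-of-$K$ miss rate is $(1+o(1))(a-1)\ln M/(eKn)$. Doubling exploration is then worth as much as doubling data. The optimum, constant included, is attained by maximising sampled freedom on unlabelled contexts against a penalty for possible invalidity. That rule remains optimal under frequency shift, and coupling the draws only changes $e$ to $4$. For classes of finite VC dimension I find the joint sample complexity up to universal constants, without unlabelled data. I also characterise the classes for which exploration is an axis. Up to logarithms, every VC class either reaches error $1/n$ at a logarithmic budget or has optimal error $1/\sqrt{nK}$, and one combinatorial parameter decides which.
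\end{abstract}

\section{Introduction}

Explorative Modeling (XM) scores a generator by the best of $K$ attempts at each target. Its authors report that raising $K$ improves sample efficiency and that the benefit grows with scale. They propose $K$ as a third axis beside parameters and data \citep{gladstone}. The objective descends from Multiple Choice Learning, Min-of-N training and IMLE \citep{mcl,fan,imle}.

Bennett \citep{bennett} reads this axis through his earlier thesis that the least restrictive correct hypothesis generalises best \citep{weakest}. He describes a generator by the outputs it permits at each context, and calls it sound if all of them are valid and complete if no valid output is omitted. He computes the best-of-$K$ optimum for a known target law and shows that it broadens to full support as $K$ grows. In an experiment with shifted output frequencies, a selector that measures freedom on unlabelled contexts beats validation in 29 of 30 cases.

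Three things separate that account from a theory of generalisation.
\begin{enumerate}
\item Its compatibility theorem assumes uniformly random future demands and charges nothing for an invalid output. Permitting everything at unseen contexts is then optimal.
\item No sample size appears in its theorems, so they cannot compare exploration with data.
\item The success of freedom selection is an observation, with no guarantee behind it.
\end{enumerate}

I address all three by asking a learner to be nearly sound and nearly complete at once, given only positive examples with unknown frequencies. The main result is the minimax law
\[
(\text{invalid rate})\times(\text{best-of-$K$ miss rate})
\;=\;(1+o(1))\,\frac{B\,(a-1)\ln M}{e\,K\,n}.
\]
Here $\ln M$ measures parameters, $n$ data, and $K$ exploration. The factor $a-1$ counts the valid outputs beyond the first, and $B$ bounds the frequency shift between training and test.

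The mechanism is simple. Finite data leave some outputs in doubt. Dropping them costs coverage, and producing them costs soundness. With $K$ draws, a doubtful output stays within reach at mass about $1/K$, so the cost of keeping it falls in proportion to $1/K$.

The paper proves five results.
\begin{enumerate}[leftmargin=*]
\item A generator that maximises penalised freedom satisfies a deterministic bound on both errors (Theorem~\ref{thm:cert}).
\item That generator attains the displayed law, and no learner improves the constant (Theorem~\ref{thm:law}).
\item Allowing arbitrary dependence between candidates replaces $e$ by $4$ (Corollary~\ref{cor:coupled}).
\item For VC classes the joint sample complexity is determined up to universal constants, logarithms included (Theorem~\ref{thm:vc}).
\item An anchored star number decides, class by class, whether exploration and data trade against each other (Theorem~\ref{thm:dichotomy}).
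\end{enumerate}

The closest earlier results control soundness alone \citep{joshi,multiple}, assume that training outputs are uniform on the valid set \citep{cohen}, or query an invalidity oracle \citep{nonsense}. In work that asks only for one valid answer among $K$, the saving in data grows like $\log K$ \citep{joshi,chakraborty}. Under the joint requirement studied here it grows like $K$.

\section{Sound and complete generation}

Permission profiles and the identification risk are Bennett's \citep{bennett}. The assumption that validity lies in a known class, while frequencies are unrestricted, follows Joshi et al.\ \citep{joshi}. Write $[N]:=\{1,\dots,N\}$ and $[x]_+:=\max(x,0)$.

\begin{definition}[Profiles and classes]
Let $C$ be a countable set of contexts and $Y$ a finite set of outputs. A profile $F$ assigns a nonempty set $F(c)\subseteq Y$ to each context. I identify $F$ with its graph $\{(c,y)\mid y\in F(c)\}$. A class $\cH$ is a nonempty set of profiles. It has width $a$ if $|F(c)|\le a$ for all $F\in\cH$ and $c\in C$. Its VC dimension is that of the graphs, as subsets of $C\times Y$.
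\end{definition}

\begin{definition}[Worlds]
Fix $B\ge1$. A world consists of a true profile $V\in\cH$, a child law $P$ on $C\times Y$ with $P(V)=1$, and a parent law $P'$ with $P'\le BP$. The two laws have the same context marginal $\nu$.
\end{definition}

\Interp Training examples come from the child and test targets from the parent. The parent may demand an output up to $B$ times as often as the child supplied it. When $B=1$ the laws coincide.

\begin{definition}[Errors and learners]
A generator $q$ assigns a law $q_c$ on $Y$ to each context. For a profile $F$ put $U_F(q):=\E_{c\sim\nu}\,q_c(Y\setminus F(c))$. The invalid rate and the miss rate of $q$ are
\[
U(q):=U_V(q),
\qquad
R_K(q):=\E_{(c,y)\sim P'}\,(1-q_c(y))^K .
\]
A learner knows $\cH$ and the numerical parameters, and maps $n$ independent examples from $P$ to a generator. A transductive learner is also given $\nu$. The symbols $\E U$ and $\E R_K$ denote expectations over the examples.
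\end{definition}

\Interp The invalid rate measures the failure of soundness in a single draw. The miss rate measures the failure of completeness at budget $K$. If targets are uniform on $a$ valid outputs, Jensen's inequality gives $R_K\ge(1-1/a)^K$ even when $V$ is known. I call this value the floor. Since $U$ is linear and $R_K$ is convex, averaging a randomised learner over its seed does no harm, and I take learners to be deterministic. No bound below depends on $|C|$ or $|Y|$.

\section{Free-maxing}

\begin{definition}[Sampled freedom]
The sampled freedom of $q$ is the expected number of distinct outputs among $K$ independent draws,
\[
W_K(q):=\E_{c\sim\nu}\sum_{y\in Y}\bigl[1-(1-q_c(y))^K\bigr].
\]
\end{definition}

\Interp Bennett's experiments count the $j$ distinct outputs in a batch and report $\ln(2^j-1)$, which is within $\ln2$ of $j\ln2$. Sampled freedom is the mean of that count, and it needs no labels. Its link to generalisation is the identity
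\[
\frac{\partial W_{K+1}}{\partial q_c(y)}=(K+1)\,\nu(c)\,(1-q_c(y))^K .
\]
The freedom gained by adding mass to an output is proportional to the probability of missing it.

To treat coupled candidates later, I allow other miss probabilities. A \emph{miss function} is a continuous, convex, nonincreasing map $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=1$. Put
\[
R_\varphi(q):=\E_{(c,y)\sim P'}\,\varphi(q_c(y)),
\qquad
\kappa(\varphi):=\max_{0\le x\le1}x\varphi(x).
\]
Independent draws have $\varphi_K(x):=(1-x)^K$, and $\kappa(\varphi_K)\le\max_xxe^{-Kx}=1/(eK)$.

\begin{definition}[Free-maxing generator]
Let $\nu$ have finite support, let $\cG$ be a class, and let $\Lambda\ge2$. A free-maxing generator is a maximiser of
\[
\E_{c\sim\nu}\sum_{y\in Y}\int_0^{q_c(y)}\varphi(x)\dd x\;-\;\Lambda\max_{F\in\cG}U_F(q).
\]
For $\varphi=\varphi_K$ the first term is $W_{K+1}(q)/(K+1)$.
\end{definition}

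\Interp In use, $\cG$ consists of the profiles that contain the training examples. The rule rewards freedom and charges for the largest invalid rate that the data still allow. The charge is necessary. If $V(c)=\{0\}$ and the class also contains $F(c)=\{0,1\}$, positive examples never refute the weaker profile $F$, and sampling uniformly from it is invalid half the time.

\begin{theorem}[Freedom certificate]\label{thm:cert}
Let $\cG$ have width $a$ and let $q$ be free-maxing. There is a finitely supported law $w$ on $\cG$ whose dissent $s(c,y):=w\{F\mid y\notin F(c)\}$ satisfies
\begin{equation}\label{eq:cover}
\boxed{\varphi(q_c(y))\le\varphi(1/a)+\Lambda\,s(c,y)}
\end{equation}
for every $y$ and every $c$ with $\nu(c)>0$, and
\begin{equation}\label{eq:sound}
\boxed{\max_{F\in\cG}U_F(q)\le\frac{(a-1)\kappa(\varphi)}{\Lambda-1}+3\,\E_{c\sim\nu}\min_{y}s(c,y)} .
\end{equation}
\end{theorem}

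\begin{proof}
The profiles have finitely many restrictions to the support of $\nu$, so assume $\cG$ is finite. Replace the maximum over $F$ in the objective by an average under a law $w$. The resulting function is continuous, concave in $q$ and linear in $w$, on compact convex sets. By the minimax theorem, our maximiser $q$ belongs to a saddle point $(q,w)$. In particular
\[
\max_{F\in\cG}U_F(q)=\E_{c\sim\nu}\,u_c,
\qquad
u_c:=\sum_yq_c(y)s(c,y).
\]
Fix $c$ in the support of $\nu$ and drop it from the notation. Optimality of $q$ against $w$ gives a real multiplier $\tau$ with
\begin{equation}\label{eq:kkt}
\varphi(q(y))\le\tau+\Lambda s(y),\qquad\text{with equality when }q(y)>0 .
\end{equation}
The width bound gives $\sum_y(1-s(y))=\sum_Fw(F)|F(c)|\le a$.

Put $f:=\varphi(1/a)$ and suppose $\tau>f$. If $q(y)>0$, then $\varphi(q(y))>f+s(y)$, so $q(y)<1/a$. Convexity on $[0,1/a]$ gives $\varphi(q(y))\le f+1-aq(y)$. Hence $aq(y)<1-s(y)$. Summing over the support of $q$ gives $a<a$. So $\tau\le f$, and \eqref{eq:kkt} yields \eqref{eq:cover}.

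Let $y^\circ$ minimise $s$ and put $s^\circ:=s(y^\circ)$. By \eqref{eq:kkt}, $\tau+\Lambda s^\circ\ge0$. Thus $\Lambda(s(y)-s^\circ)\le\varphi(q(y))$ whenever $q(y)>0$. Multiply by $q(y)$ and sum over $y\ne y^\circ$. With $\kappa=\kappa(\varphi)$, the product $q(y)\varphi(q(y))$ is at most both $\kappa$ and $q(y)$, so
\[
\Lambda(u-s^\circ)
\le\sum_{y\ne y^\circ}q(y)\varphi(q(y))
\le\sum_{y\ne y^\circ}\bigl[(1-s(y))\kappa+s(y)q(y)\bigr]
\le(a-1+s^\circ)\kappa+u .
\]
Since $\kappa\le1$, this gives $(\Lambda-1)u\le(a-1)\kappa+(\Lambda+1)s^\circ$. Use $(\Lambda+1)/(\Lambda-1)\le3$ and average over $c$.
\end{proof}

\Interp For independent draws, \eqref{eq:kkt} reads $q_c(y)=[1-(\tau_c+\Lambda s(c,y))^{1/K}]_+$. This has the shape of Bennett's optimum for nonuniform targets, with dissent taking the place of inverse frequency. An output permitted by every surviving profile is missed with probability at most the floor, however rare it was in training.

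\begin{corollary}[Finite classes]\label{cor:finite}
Let $C$ be finite and let $\cH$ have width $a$ and at most $M$ members. The transductive learner that free-maxes over the profiles containing its examples satisfies, in every world,
\[
\E R_\varphi\le\varphi(1/a)+\Lambda B\,\frac{1+\ln M}{n},
\qquad
\E U\le\frac{(a-1)\kappa(\varphi)}{\Lambda-1}+3\,\frac{1+\ln M}{n}.
\]
\end{corollary}

\begin{proof}
Let $\cG$ be the set of those profiles, so $V\in\cG$. Put $\rho:=\max_{F\in\cG}(1-P(F))$. A union bound gives $\Prb(\rho>t)\le Me^{-nt}$, so $\E\rho\le(1+\ln M)/n$. The dissent obeys $\E_c\min_ys(c,y)\le\int s\dd P\le\rho$ and $\int s\dd P'\le B\rho$. Apply Theorem~\ref{thm:cert}.
\end{proof}

\section{What positive examples cannot reveal}

The lower bounds hide a small invalid region among many candidates. A learner that cannot locate the region must place its usual share of mass there.

\begin{definition}[Spread family]
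Subsets $T_1,\dots,T_M$ of a finite probability space $(Z,\mu)$ are $\sigma$-spread if $\mu(T_j)=\sigma>0$ for all $j$ and $\mu(T_j\cap T_l)\le\sigma^2$ for $j\ne l$.
\end{definition}

\begin{lemma}[Hiding]\label{lem:hide}
Let $T_1,\dots,T_M$ be $\sigma$-spread. Let $\Prb_0,\dots,\Prb_M$ be laws of an observation $\omega$ on a finite set, with
\[
\Prb_j\{\omega\mid\Prb_j(\omega)>e^t\,\Prb_0(\omega)\}\le\gamma\qquad(j\in[M]).
\]
Let $g:Z\to[0,2]$ be any function chosen from $\omega$. For every $\delta>0$,
\[
\frac1M\sum_{j=1}^M\E_j\int_{T_j}g\dd\mu\ge\sigma\Bigl(\frac1M\sum_{j=1}^M\E_j\int g\dd\mu-\eta\Bigr),
\qquad
\eta:=\delta+2\gamma+\frac{8e^t}{\delta^2\sigma M}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the set of $j$ with $\int_{T_j}g\dd\mu<\sigma(\int g\dd\mu-\delta)$. The functions $\sigma-\one_{T_j}$ have squared norm at most $\sigma$ and nonpositive inner products in $L^2(\mu)$. By Cauchy--Schwarz,
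\[
\delta\sigma|\mathcal L|\le\int g\sum_{j\in\mathcal L}(\sigma-\one_{T_j})\dd\mu\le2\sqrt{\sigma|\mathcal L|}.
\]
So $|\mathcal L|\le4/(\delta^2\sigma)$ for every $\omega$. Since $\Prb_j(j\in\mathcal L)\le\gamma+e^t\Prb_0(j\in\mathcal L)$,
\[
\frac1M\sum_j\Prb_j(j\in\mathcal L)\le\gamma+\frac{4e^t}{\delta^2\sigma M}.
\]
Finally, $\int_{T_j}g\dd\mu\ge\sigma(\int g\dd\mu-\delta-2\cdot\one[j\in\mathcal L])$ always holds. Take expectations and average.
\end{proof}

\begin{definition}[Gated class]
Fix a $\sigma$-spread family, integers $D\ge1$ and $a\ge2$, and $\beta\in(0,1)$. Let $Y=\{0,\dots,a-1\}$ and $C=[D]\times Z$. Under $\nu$, the block $b\in[D]$ is uniform and $z\sim\mu$ is independent of it. For $\mathbf j\in[M]^D$ define
\[
F_{\mathbf j}(b,z):=\begin{cases}\{0\}&\text{if }z\in T_{j_b}\quad\text{(a closed context),}\\ Y&\text{otherwise}\quad\text{(an open context).}\end{cases}
\]
In world $\mathbf j$ the true profile is $F_{\mathbf j}$. At an open context the parent target is uniform on $Y\setminus\{0\}$ with probability $\beta$, and is $0$ otherwise. The child uses $\beta/B$ in place of $\beta$.
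\end{definition}

\Interp One answer is common and always safe. The other $a-1$ are rare, and they are invalid on a hidden set of contexts. All these worlds satisfy $P'\le BP$ and share the same $\nu$, so unlabelled data reveal nothing.

\begin{proposition}[Cost of coverage]\label{prop:gated}
Suppose $\varphi(x)\ge\alpha[\theta-Kx]_+$ on $[0,1]$, where $\alpha>0$ and $0<\theta\le2$. Let $\xi\sim\operatorname{Bin}(n,\sigma/D)$, fix $t,\delta>0$, and define $\eta$ as in Lemma~\ref{lem:hide} with
\[
\gamma:=\Prb\Bigl(\xi\ln\frac1{1-\beta/B}>t\Bigr).
\]
If a transductive learner has $\E R_\varphi\le r$ in every world $\mathbf j$, then in some world $\mathbf j$,
\[
\E U\ge\frac{(a-1)\sigma}{K}\Bigl(\theta-\frac r{\alpha\beta}-2\sigma-\eta\Bigr).
\]
For $\varphi_K$ with $K\ge2$, the hypothesis holds with $\alpha=1/e$ and $\theta=2-1/K$.
\end{proposition}

\begin{proof}
For the learned generator put
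\[
g_b(z):=\frac1{a-1}\sum_{y\ne0}\min\bigl(Kq_{(b,z)}(y),\theta\bigr)\in[0,\theta].
\]
In world $\mathbf j$,
\[
U\ge\frac{a-1}{KD}\sum_b\int_{T_{j_b}}g_b\dd\mu,
\qquad
R_\varphi\ge\frac{\alpha\beta}D\sum_b\int_{Z\setminus T_{j_b}}(\theta-g_b)\dd\mu .
\]
Let $\bar g$ be the mean of $\int g_b\dd\mu$ over a uniform $\mathbf j$, a uniform $b$ and the examples. The second inequality gives $\bar g\ge\theta-r/(\alpha\beta)-2\sigma$.

Fix $b$ and all coordinates of $\mathbf j$ except $j_b$. Let $\Prb_j$ be the law of the examples when $j_b=j$, and let $\Prb_0$ be their law when all of block $b$ is open. Under $\Prb_j$ the likelihood ratio is $(1-\beta/B)^{-\xi}$, where $\xi$ counts the examples with context in $\{b\}\times T_j$. So Lemma~\ref{lem:hide} applies to $g_b$. Averaging over the other coordinates and over $b$ shows that the mean invalid rate is at least $(a-1)\sigma(\bar g-\eta)/K$.

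The tangent to $\varphi_K$ at $x=1/K$ is $(1-1/K)^{K-1}(2-1/K-Kx)$, and $(1-1/K)^{K-1}\ge1/e$. Convexity and $\varphi_K\ge0$ give the last claim.
\end{proof}

\section{The exchange rate}

\begin{definition}[Minimax invalid rate]
Define
\[
\mathcal U(M,a,B,n,K,r):=\sup_{\cH}\ \inf_{\text{learner}}\ \sup_{\text{world}}\ \E U .
\]
The outer supremum ranges over classes of width $a$ with at most $M$ members, on finite sets $C$ and $Y$. The infimum ranges over transductive learners with $\E R_K\le r$ in every world.
\end{definition}

\begin{theorem}[Three-axis law]\label{thm:law}
Let the parameters vary along any sequence with $M,a\ge2$, $B\ge1$ and $0<r\le1$. Put $L:=rn/(B\ln M)$ and assume
\[
e^{-K/a}=o(r),\qquad r=o(a/K),\qquad L\to\infty,\qquad\ln L=o(\ln M).
\]
Then
\[
\boxed{\,r\cdot\mathcal U(M,a,B,n,K,r)=(1+o(1))\,\frac{B\,(a-1)\ln M}{e\,K\,n}\,}
\]
and the free-maxing learner attains this value.
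\end{theorem}

\begin{proof}
The assumptions imply $K/a\to\infty$, $r\to0$ and $M\to\infty$. The claim is that $\mathcal U\sim(a-1)/(eKL)$.

For the upper bound apply Corollary~\ref{cor:finite} with $\varphi=\varphi_K$ and
\[
\Lambda:=\frac{(r-\varphi(1/a))\,n}{B(1+\ln M)}.
\]
Since $\varphi(1/a)\le e^{-K/a}=o(r)$, we have $\Lambda\sim L$, so eventually $\Lambda\ge2$. Then $\E R_K\le r$. Also $(1+\ln M)/n\sim r/(BL)=o((a-1)/(KL))$. Therefore
\begin{equation}\label{eq:up}
\E U\le\bigl(K\kappa(\varphi)+o(1)\bigr)\frac{a-1}{KL},
\end{equation}
and $K\kappa(\varphi_K)\le1/e$.

For the lower bound take $\alpha,\theta$ from Proposition~\ref{prop:gated}, fix $\delta\in(0,1/4)$, and set
\[
\beta:=\frac{2r}{\alpha\theta},\qquad
\sigma:=\frac{(1-\delta)\alpha\theta}{2L},\qquad
t:=(1-\delta/2)\ln M .
\]
Both $\beta$ and $\sigma$ tend to zero. Let $Z=\{0,1\}^M$ have independent coordinates of mean $\sigma$, and let $T_j=\{z\mid z_j=1\}$. This family is $\sigma$-spread. Its gated class with $D=1$ has $M$ members.

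We have $n\sigma\beta/B=(1-\delta)\ln M$. In particular $n\sigma\to\infty$, so $\xi/(n\sigma)\to1$ in probability. Hence
\[
\frac{\xi}{\ln M}\,\ln\frac1{1-\beta/B}\longrightarrow1-\delta
\]
in probability, and $\gamma\to0$. Moreover $e^t/(\sigma M)=O(LM^{-\delta/2})\to0$. Thus $\eta\to\delta$, and Proposition~\ref{prop:gated} gives
\begin{equation}\label{eq:low}
\mathcal U\ge\frac{a-1}{KL}\cdot\frac{(1-\delta)\alpha\theta}{2}\Bigl(\frac\theta2-\delta-o(1)\Bigr).
\end{equation}
Since $\delta$ is arbitrary and $\alpha\theta^2/4\to1/e$, the bounds match.
\end{proof}

\Interp Data and exploration enter only through the product $nK$, and a frequency shift divides that product by $B$. The first two assumptions confine $K$ roughly to the range between $a\ln(1/r)$ and $a/r$. Below that range the floor exceeds $r$. Above it, and without shift, the upper bound is dominated by $\ln M/n$, the optimal order for soundness alone \citep{joshi}. The last two assumptions say that the data exceed the usual $B\ln M/r$ examples by a factor that is large but subexponential in the parameter count $\ln M$.

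\section{Deterministic heads and coupled candidates}

Bennett notes that dependent candidates can miss less often than independent candidates with the same marginals. The same proof gives the exact value of that option.

\begin{corollary}[Value of coupling]\label{cor:coupled}
Let the learner choose any joint law for $K$ candidates at each context. Let the invalid rate be the expected fraction of invalid candidates, and let the miss rate be the probability that no candidate equals the target. Then the formula of Theorem~\ref{thm:law} holds with $4$ in place of $e$.
\end{corollary}

\begin{proof}
Let $q_c$ be the average of the $K$ marginals. By the union bound, $y$ is missed with probability at least $\psi(q_c(y))$, where $\psi(x):=[1-Kx]_+$. Systematic sampling \citep{madow} attains this for all $y$ at once. Divide a circle of length one into arcs of lengths $q_c(y)$, and read off $K$ equally spaced points after a uniform rotation. The problem is therefore the previous one with miss function $\psi$.

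Here $\psi(1/a)\le e^{-K/a}$ and $K\kappa(\psi)=1/4$, so \eqref{eq:up} has constant $1/4$. Proposition~\ref{prop:gated} applies with $\alpha=\theta=1$, so \eqref{eq:low} has the same constant.
\end{proof}

\Interp The best coupling is worth a factor $4/e\approx1.47$ in data. A bank of $K$ deterministic heads is a special joint law, so it gains no more than that.

\section{Infinite classes}

From here on $B=1$, and the learner is not given $\nu$. Let $\cH$ have width $a$ and VC dimension at most $d$, where $d\ge1$. The training contexts will serve as the unlabelled data.

\subsection{Learning from a pool}

Put $N:=n+1$ and $m:=\lfloor N/2\rfloor\ge n/2$. A \emph{pool} is a sequence $(c_1,y_1),\dots,(c_N,y_N)$ of pairs in $V$. Treat its positions as contexts with the uniform law, so that a profile $F$ permits $F(c_i)$ at position $i$. Let $I$ be uniform on $[N]^m$, and let $\cG_I$ be the set of profiles in $\cH$ that contain $(c_i,y_i)$ for every entry $i$ of $I$.

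A \emph{pool rule} assigns a law $q_i^I$ on $Y$ to each $I$ and each $i\notin I$. It must not read $y_i$ when forming $q_i^I$, and it must commute with permutations of the positions. Put
\[
\bar q_i:=\E_I\bigl[q_i^I\mid i\notin I\bigr].
\]
The associated learner places its examples in positions $1,\dots,n$, places the query context in position $N$, and returns $\bar q_N$. For a pool drawn from $P^N$, exchangeability gives
\begin{equation}\label{eq:exch}
\E U=\E\,\frac1N\sum_i\bar q_i(Y\setminus V(c_i)),
\qquad
\E R_K=\E\,\frac1N\sum_i(1-\bar q_i(y_i))^K .
\end{equation}
It suffices to bound these two averages for each fixed pool. Since $\Prb(i\notin I)\ge1-m/N\ge1/2$, conditioning on $i\notin I$ at most doubles a nonnegative expectation. Write
\[
\rho_n:=\frac{6d}m\ln\Bigl(e+\frac md\Bigr).
\]

The next lemma is the classical double-sample argument \citep{blumer}, restricted to a subset of the pool.

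\begin{lemma}[Localised consistency]\label{lem:local}
Fix a pool and $A\subseteq[N]$. Put $x:=m|A|/(dN)$ and $E_F:=\{i\in A\mid y_i\notin F(c_i)\}$. Then
\[
\E_I\max_{F\in\cG_I}\frac{|E_F|}N\le\frac{6d}m\ln(e+x).
\]
For $A=[N]$ the bound is $\rho_n$.
\end{lemma}

\begin{proof}
Let $I'$ be an independent copy of $I$. Let $J$ be the maximum, over $F\in\cG_I$, of the number of entries of $I'$ in $E_F$. The left side is at most $\E J/m$.

Swap each pair of corresponding entries of $I$ and $I'$ independently with probability $1/2$. This preserves their joint law. Condition on the entries before swapping, and suppose $\zeta$ of the $2m$ entries lie in $A$. The sets $E_F$ have VC dimension at most $d$, so by Sauer's lemma they have at most $\sum_{j\le d}\binom\zeta j$ traces on the entries. A trace with at least $z$ entries lands entirely in $I'$ with probability at most $2^{-z}$. Also
\[
\E\sum_{j\le d}\binom\zeta j\le\sum_{j\le d}\frac{(2dx)^j}{j!}\le e^d(1+2x)^d=:\Pi .
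\]
Hence $\Prb(J\ge z)\le\min(1,\Pi2^{-z})$. Integrating gives $\E J\le(1+\ln\Pi)/\ln2\le6d\ln(e+x)$.
\end{proof}

\begin{proposition}[Free-maxing on a pool]\label{prop:vcup}
For $K\ge2$ and $\Lambda\ge2$ there is a learner that satisfies, in every world,
\[
\E U\le\frac{3(a-1)}{K(\Lambda-1)}+6\rho_n,
\qquad
\E R_K\le2\Bigl(1-\frac1a\Bigr)^{K-1}+\frac{96\,d\Lambda}m\ln(24e\Lambda).
\]
\end{proposition}

\begin{proof}
Put $k:=\lfloor K/2\rfloor\ge K/3$. Let $q^I$ be the free-maxing generator on the positions for $\cG_I$, $\Lambda$ and $\varphi_k$. It is unique by strict concavity and reads only the labels in $I$, so it defines a pool rule. Fix a pool. Let $s^I$ be a dissent given by Theorem~\ref{thm:cert}, and put $\bar s_i:=\E_I\,s^I(i,y_i)$. Each $s^I$ is an average over $\cG_I$, so Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:dissent}
\frac1N\sum_{i\in A}\bar s_i\le\frac{6d}m\ln\Bigl(e+\frac{m|A|}{dN}\Bigr)
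\qquad\text{for every }A\subseteq[N].
\end{equation}
By \eqref{eq:sound} and the case $A=[N]$, the first average in \eqref{eq:exch} is at most $2(a-1)/(ek(\Lambda-1))+6\rho_n$. This proves the first bound.

By Jensen's inequality and \eqref{eq:cover},
\[
(1-\bar q_i(y_i))^k\le(1-1/a)^k+\min(1,2\Lambda\bar s_i).
\]
Squaring and using $K-1\le2k\le K$ gives
\begin{equation}\label{eq:square}
(1-\bar q_i(y_i))^K\le2(1-1/a)^{K-1}+2\min(1,2\Lambda\bar s_i)^2 .
\end{equation}
For $t\in(0,1]$ let $\pi(t)$ be the fraction of positions with $\bar s_i>t$, and put $x:=m\pi(t)/d$. Applying \eqref{eq:dissent} to those positions gives $tx\le6\ln(e+x)$. The tangent to the logarithm at $12/t$ gives $\ln(e+x)\le\ln(12/t)+tx/12$. Hence
\[
\pi(t)\le\frac{12d}{mt}\ln\frac{12}t .
\]
It follows that
\[
\frac1N\sum_i\min(1,2\Lambda\bar s_i)^2
=\int_0^12v\,\pi\Bigl(\frac v{2\Lambda}\Bigr)\dd v
\le\frac{48\,d\Lambda}m\ln(24e\Lambda).
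\]
Average \eqref{eq:square} over $i$ to finish.
\end{proof}

\Interp The generator is designed for half the budget and averaged over subsamples. A target must then escape two independent half-batches. This replaces the usual factor $\ln(n/d)$ by $\ln\Lambda$, in the way that voting removes a logarithm in classification \citep{simon,majority}.

\subsection{Sample complexity}

Let $n^*(d,a,K,\varepsilon,r)$ be the least $n$ such that every class of width $a$ and VC dimension at most $d$ has a learner with $\E U\le\varepsilon$ and $\E R_K\le r$ in every world.

\begin{theorem}[Joint sample complexity]\label{thm:vc}
Let $d,a\ge2$, let $\varepsilon,r>0$ be smaller than a universal constant, and assume $r\ge4(1-1/a)^{K-1}$. Put $X:=(a-1)/(K\varepsilon)$. Then, up to universal constant factors,
\[
\boxed{\,n^*\asymp d\left[\frac1\varepsilon\ln\frac1\varepsilon+\frac{(2+X)\ln(2+X)}r\right]} .
\]
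The lower bound holds even for transductive learners.
\end{theorem}

\begin{proof}
The assumptions force $K\ge2$. For the upper bound use Proposition~\ref{prop:vcup} with $\Lambda=2+6X$. The first terms of its two bounds are at most $\varepsilon/2$ and $r/2$. So are the second terms, once $n$ is a large enough constant multiple of the displayed expression. The lower bound combines three constructions.

\emph{Unseen contexts.} This is the standard construction of \citep{ehkv}. Take $|Y|=2K$, contexts $0,\dots,d$, and all single-valued profiles with a fixed value at $0$. The VC dimension is at most $d$. Give each nonzero context mass $8r/d$ and choose $V$ uniformly. If $n\le d/(16r)$, each such context is unseen with probability at least $1/2$. Its target is then conditionally uniform, and is missed with probability at least $1-K/|Y|=1/2$. The mean miss rate is at least $2r$, so $n^*>d/(16r)$. This gives the second term when $X<2^{34}$.

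The other two constructions use $D:=\lfloor d/2\rfloor$ blocks and a prime $p\ge2^{30}$. Let $Z=\mathbb F_p^2$ be uniform, and let the $T_j$ be its $M=p^2$ nonvertical lines. They are $1/p$-spread. Take $\delta=1/16$ and $t=\frac12\ln p$ in Lemma~\ref{lem:hide}. If the log likelihood ratio under each $\Prb_j$ is nonnegative with mean at most $(\ln p)/64$, Markov's inequality gives $\gamma\le1/32$. Then
\begin{equation}\label{eq:eta}
\eta\le\frac1{16}+\frac1{16}+\frac{2048}{\sqrt p}\le\frac3{16}.
\end{equation}

\emph{Doubtful outputs.} Suppose $X\ge2^{34}$. By Bertrand's postulate choose $p\in[X/16,X/8]$. Use the gated class with $\beta=er\le1/2$. Two points determine a line, so a shattered set has at most two pairs in each block, and the VC dimension is at most $2D\le d$. The mean log likelihood ratio is at most $2\beta n/(pD)$. Thus \eqref{eq:eta} holds when $n\le Dp\ln p/(128er)$. Since $\theta\ge3/2$, Proposition~\ref{prop:gated} shows that a learner with $\E R_K\le r$ in every world has, in some world,
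\[
\E U\ge\frac{a-1}{Kp}\Bigl(\frac12-\frac2p-\frac3{16}\Bigr)\ge\frac{a-1}{4Kp}\ge2\varepsilon .
\]
Hence $n^*$ is at least a constant multiple of $dX\ln X/r$.

\emph{No safe output.} Choose $p\in[1/(4\varepsilon),1/(2\varepsilon)]$. Let $Y=\{0,1\}$, with uniform contexts $(b,x,u)\in[D]\times\mathbb F_p^2$. Profile $\mathbf j$ excludes $y$ at $(b,x,u)$ exactly when $(x,u+y)\in T_{j_b}$. A nonvertical line never excludes both outputs, and the VC dimension is again at most $2D$. Let targets be uniform on the valid set, and put
\[
g_b(x,u):=q_{(b,x,u)}(0)+q_{(b,x,u-1)}(1)\in[0,2].
\]
Then $\int g_b\dd\mu=1$ and $U=D^{-1}\sum_b\int_{T_{j_b}}g_b\dd\mu$. Fix $b$ and the other coordinates of $\mathbf j$, and let $\Prb_0$ have uniform labels throughout block $b$. Under $\Prb_j$ the log likelihood ratio is $\ln2$ times a $\operatorname{Bin}(n,2/(pD))$ variable. So \eqref{eq:eta} holds when $n\le Dp\ln p/128$. Lemma~\ref{lem:hide}, averaged over blocks, gives a mean invalid rate of at least $13/(16p)>\varepsilon$. This gives the first term.
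\end{proof}

\Interp The first term is the cost of soundness alone. The interaction with exploration lies in the second. Take $r=\varepsilon$. At $K=1+\lceil a\ln(4/\varepsilon)\rceil$, about the least budget that clears the floor, the sample complexity has order $d/\varepsilon^2$. At $K=\lceil a/\varepsilon\rceil$ it has order $(d/\varepsilon)\ln(1/\varepsilon)$. Exploration changes the exponent of the data requirement.

\section{When exploration is an axis}

The preceding theorems concern the hardest class of a given size. I now fix the class.

\begin{definition}[Anchored star]
An anchored star of size $h$ consists of triples $(c_l,x_l,y_l)\in C\times Y\times Y$ and profiles $F_l\in\cH$, for $l\in[h]$, such that for all $j,l\in[h]$,
\[
x_l\in F_j(c_l),\qquad\text{and}\qquad y_l\in F_j(c_l)\iff l\ne j .
\]
The anchored star number $\mathfrak h$ of $\cH$ is the supremum of these sizes, or zero if there is no such star.
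\end{definition}

\Interp Each context has an undisputed answer $x_l$ and a second answer $y_l$ that exactly one of the profiles rejects. The anchor $x_l$ lets a context be common while its disputed answer is rare. Without the anchors this is a one-sided form of the star number of Hanneke and Yang \citep{star}.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\cH$ have width $a$ and finite VC dimension. Define its balanced error by
\[
\mathcal E(n,K):=\inf_{\text{learner}}\ \sup_{\text{world}}\ \max(\E U,\E R_K).
\]
There is a constant $A_{\cH}$ such that the following holds whenever $n\ge2$ and $1+a\ln n\le K\le n$.
\begin{enumerate}[leftmargin=*]
\item If $\mathfrak h<\infty$, then $\displaystyle\mathcal E(n,K)\le A_{\cH}\frac{\ln n}n$, by a learner that does not depend on $K$.
\item If $\mathfrak h=\infty$, then $\displaystyle\frac1{36\sqrt{nK}}\le\mathcal E(n,K)\le A_{\cH}\frac{\ln n}{\sqrt{nK}}$.
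\end{enumerate}
\end{theorem}

\begin{proof}
In the stated range $(1-1/a)^{K-1}\le1/n$.

\emph{Finite $\mathfrak h$.} Define a pool rule as follows. Given $I$, choose anchors $x\in Y^N$ uniformly among the minimisers of
\[
\max_{F\in\cG_I}\bigl|\{i\mid x_i\notin F(c_i)\}\bigr|,
\]
and let $\Delta$ be the minimum. The true labels are one candidate for $x$, so $\E_I\Delta\le N\rho_n$ by Lemma~\ref{lem:local}. For $i\notin I$, consider the profiles in $\cH$ that contain $(c_i,x_i)$ and every $(c_l,y_l)$ with $l\ne i$. Let $S_i$ be the intersection of their values at $c_i$, or $\{x_i\}$ if there are none. Let $q_i^I$ be the uniform law on $S_i$, averaged over the choice of anchors.

Fix the pool, $I$ and the anchors. Since $V\in\cG_I$, at most $\Delta$ positions have $x_i\notin V(c_i)$. At every other position $i\notin I$ we have $S_i\subseteq V(c_i)$, so the output is valid and $|S_i|\le a$. Call such a position bad if $y_i\notin S_i$.

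Each bad position $i$ has a witness $F_i\in\cH$ that omits $(c_i,y_i)$ but contains $(c_i,x_i)$ and all the other examples. In particular $F_i\in\cG_I$, so it omits at most $\Delta$ anchors. Join two bad positions when the witness of either omits the anchor of the other. This graph has average degree at most $2\Delta$. By Tur\'an's theorem it has an independent set containing at least a fraction $1/(2\Delta+1)$ of its vertices. An independent set is an anchored star. So there are at most $(2\Delta+1)\mathfrak h$ bad positions.

A position outside $I$ that has a valid anchor and is not bad has miss probability at most $(1-1/a)^K$. Therefore, using convexity to average over the anchors,
\[
\sum_{i\notin I}q_i^I(Y\setminus V(c_i))\le\Delta,
\qquad
\sum_{i\notin I}\bigl[(1-q_i^I(y_i))^K-(1-1/a)^K\bigr]_+\le\Delta+(2\Delta+1)\mathfrak h .
\]
Now \eqref{eq:exch}, Jensen's inequality, $\Prb(i\notin I)\ge1/2$ and $\rho_n\ge1/N$ give
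\[
\E U\le2\rho_n,\qquad\E R_K\le(1-1/a)^K+(2+6\mathfrak h)\rho_n .
\]

\emph{Infinite $\mathfrak h$.} The upper bound is Proposition~\ref{prop:vcup} with $\Lambda=1+\sqrt{n/K}$. For the lower bound put $\beta:=1/\sqrt{nK}$, and take an anchored star of size $h:=\lceil8\sqrt{n/K}\rceil$. Thus $8\le h\le9\sqrt{n/K}$. In world $j$ the true profile is $F_j$. To draw an example, choose $l\in[h]$ uniformly. If $l\ne j$, return $(c_l,y_l)$ with probability $\beta$. In all other cases return $(c_l,x_l)$. Under the obvious coupling, the samples in two such worlds differ with probability at most $2n\beta/h\le1/4$.

Put $G_l:=\min(1,Kq_{c_l}(y_l))$. In world $1$,
\[
R_K\ge\frac\beta h\sum_{l\ne1}(1-G_l).
\]
If $\E R_K>\beta/4$ there, the bound follows. Otherwise some $l\ne1$ has $\E G_l\ge1/2$ in world $1$, and so $\E G_l\ge1/4$ in world $l$. In that world $y_l$ is invalid at $c_l$, and $\nu(c_l)\ge1/h$. Hence $\E U\ge1/(4hK)\ge1/(36\sqrt{nK})$.
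\end{proof}

\begin{example}[Both cases occur]
A class of width one has $\mathfrak h\le1$, so ordinary classification falls in the first case. Now let $C=\mathbb Z^2$ and $Y=\{0,1\}$. Let $0$ always be valid, and let $1$ be valid on an unknown halfplane. Each point $(l,l^2)$ can be separated from the other such points by a line, so $\mathfrak h=\infty$.
\end{example}

\Interp One optional answer behind a linear gate is enough to make exploration an axis. In the second case, raising $K$ from about $a\ln n$ to $n$ lowers the optimal error by a factor $\sqrt n$, up to logarithms.

\section{Further predictions}

The theorems concern optimal learners in worst-case worlds. They suggest three tests for trained models.
\begin{enumerate}[leftmargin=*]
\item At a fixed best-of-$K$ miss rate, invalid rates for different $n$ and $K$ should fall on one curve in $nK$, until $K$ approaches $a/r$.
\item A stronger frequency shift should call for a proportionally larger budget. Bennett's freedom selector usually chose a larger $K$ than validation did, which agrees in direction.
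\item The total gain available from exploration should grow with data on tasks with optional answers. This agrees in direction with the scaling reported for XM, although those experiments use other metrics.
\end{enumerate}

\section{Related work}

Joshi et al.\ \citep{joshi} learn to give one valid answer from arbitrary valid demonstrations, at the optimal rate $\ln M/n$, and show that likelihood maximisation can fail. They also treat pass@$K$, where any valid answer among $K$ counts as success. Chakraborty and Ma \citep{chakraborty} extend that analysis to suboptimal demonstrators. For $K\ge2$ their dependence on class size is $\ln M/\ln K$. Hanneke et al.\ \citep{multiple} characterise learnability with several correct answers. These objectives do not ask the learner to retain the range of valid answers, and pass@$K$ does not charge for the invalid attempts.

Cohen, Mansour, Moran and Shao \citep{cohen} obtain precision and recall losses $\varepsilon$ from $O(\ln M/\varepsilon)$ examples when each training output is uniform on the valid set. In that model an output cannot be both valid and unusually rare at its context, which is the situation behind the gated class. Hanneke, Kalai, Kamath and Tzamos \citep{nonsense} combine validity with a bounded coverage loss, using an invalidity oracle. Tension between hallucination and breadth is also studied for language generation in the limit \citep{kmv,panigrahi}. Trade-offs between two kinds of error produce square-root rates in apple tasting and in selective classification under shift \citep{apple,pq}. Neither of those two models has a sampling budget.

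Several proof ideas are borrowed. Guarding against the worst plausible reward comes from apprenticeship learning \citep{syed}. The duality between generalised entropy and minimax prediction is developed by Gr\"unwald and Dawid \citep{grunwald}, and Ji et al.\ \citep{ji} use $K$-draw coverage as a decoding regulariser. The level-set argument in Proposition~\ref{prop:vcup} adapts the analysis of majority votes \citep{simon,majority}. Intersecting consistent hypotheses is the closure algorithm for one-sided learning \citep{natarajan}. To my knowledge the joint law in $K$, the optimality of sampled freedom for it, and the anchored-star dichotomy are new.

\section{Limitations}

The true profile is assumed to lie in a known class, and every training output is assumed valid. The guarantees hold in expectation. The exact constant requires the context law, while Theorem~\ref{thm:vc} removes that requirement at the cost of constant factors.

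The loss is exact identification, so $K$ must exceed the number of valid outputs. For images or text, outputs must therefore be read as cells of a fixed coarse partition. The budget $K$ both tunes the generator and defines its miss rate. The law says how much single-draw validity a larger budget buys at equal $K$-draw coverage.

The free-maxing rule is a concave programme, but its penalty requires optimisation over the class, which may be expensive. I do not prove that the winner-only gradient update of XM finds this generator. The freedom shown to be optimal is the sampled count with an invalidity penalty. The theorems make no such claim for the unpenalised extension count.

\section{Conclusion}

A generator that must be both sound and complete has to hedge on outputs that its data have not settled. Exploration makes each hedge cheaper by a factor $K$. In the range of Theorem~\ref{thm:law}, parameters, data and exploration therefore enter the optimal error product only through $\ln M/(nK)$, and maximising penalised freedom attains that optimum with the best constant. For a fixed VC class, a trade between $n$ and $K$ at the rate $1/\sqrt{nK}$ persists exactly when the class contains arbitrarily large anchored stars.

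\begin{thebibliography}{99}\small
\bibitem{majority} I. Aden-Ali, M. M. H{\o}gsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? \emph{COLT}, 2024.
\bibitem{weakest} M. T. Bennett. The optimal choice of hypothesis is the weakest, not the shortest. \emph{Artificial General Intelligence}, 2023.
\bibitem{bennett} M. T. Bennett. Why the third axis is freedom. arXiv:2608.05423, 2026.
\bibitem{blumer} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36, 1989.
\bibitem{chakraborty} C. Chakraborty and C. Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.
\bibitem{cohen} L. Cohen, Y. Mansour, S. Moran and H. Shao. Probably approximately precision and recall learning. arXiv:2411.13029, 2024.
\bibitem{ehkv} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation} 82, 1989.
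\bibitem{fan} H. Fan, H. Su and L. Guibas. A point set generation network for 3D object reconstruction from a single image. \emph{CVPR}, 2017.
\bibitem{gladstone} A. Gladstone, H. Ji and Y. Du. Explorative Modeling: Unlocking a third pretraining axis and end-to-end generation. arXiv:2607.27372, 2026.
\bibitem{pq} S. Goldwasser, A. T. Kalai, Y. T. Kalai and O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. \emph{NeurIPS}, 2020.
\bibitem{grunwald} P. D. Gr\"unwald and A. P. Dawid. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Annals of Statistics} 32, 2004.
\bibitem{mcl} A. Guzm\'an-Rivera, D. Batra and P. Kohli. Multiple Choice Learning: Learning to produce multiple structured outputs. \emph{NeurIPS}, 2012.
\bibitem{nonsense} S. Hanneke, A. T. Kalai, G. Kamath and C. Tzamos. Actively avoiding nonsense in generative models. \emph{COLT}, 2018.
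\bibitem{multiple} S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
\bibitem{star} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{Journal of Machine Learning Research} 16, 2015.
\bibitem{apple} D. P. Helmbold, N. Littlestone and P. M. Long. Apple tasting. \emph{Information and Computation} 161, 2000.
\bibitem{ji} X. Ji, R. Tutunov, M. Zimmer and H. Bou-Ammar. Decoding as optimisation on the probability simplex: From top-K to top-P (nucleus) to best-of-K samplers. arXiv:2602.18292, 2026.
\bibitem{joshi} N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
\bibitem{kmv} A. Kalavasis, A. Mehrotra and G. Velegkas. On the limits of language generation: Trade-offs between hallucination and mode collapse. \emph{STOC}, 2025.
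\bibitem{imle} K. Li and J. Malik. Implicit maximum likelihood estimation. arXiv:1809.09087, 2018.
\bibitem{madow} W. G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics} 20, 1949.
\bibitem{natarajan} B. K. Natarajan. On learning Boolean functions. \emph{STOC}, 1987.
\bibitem{panigrahi} D. Panigrahi, F. Wei and I. Zhang. Hallucination rates in language generation. arXiv:2607.23361, 2026.
\bibitem{simon} H. U. Simon. An almost optimal PAC algorithm. \emph{COLT}, 2015.
\bibitem{syed} U. Syed and R. E. Schapire. A game-theoretic approach to apprenticeship learning. \emph{NeurIPS}, 2007.
\end{thebibliography}

\end{document}
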